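# A square-root limit for training 2-design quantum neural networks with a Pauli readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a 2-design ansatz with a Pauli observable in dimension $D=2^n$, tangent-kernel theory predicts that the product $\eta LT$ of learning rate, parameter count and training time is of order $D$. We determine how far this exponent can be lowered. Every 2-design ansatz of Pauli rotations with uniformly random initial angles needs $L=\Omega(\log D)$ and $\eta LT=\Omega(\sqrt D)$ to reach a fixed nonzero target with constant probability. Rotations separated by random Clifford layers nearly attain both bounds. For one Pauli observable, a computational-basis input and any fixed ratio $L/n$ between $1.71$ and $3.58$, we prove that gradient descent with exact gradients and a small learning rate drives the error to zero with probability tending to one. It does so with $\eta LT=D^{\beta+o(1)}$, where $\beta$ is explicit and can be brought arbitrarily close to $1/2$. We also find the limiting kernel along the whole trajectory.

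---

Much of our understanding of large neural networks comes from limits in which gradient descent can be solved, such as the neural tangent kernel limit [1]. Solvable models are especially valuable for quantum neural networks (QNNs), which cannot yet be tested at scale.

Liu, Najafi, Sharma, Tacchino, Jiang and Mezzacapo [2] developed such a theory for random circuits. They computed the mean of the quantum neural tangent kernel (QNTK) under a 2-design assumption and deduced an exponential law for the training error. For a Pauli observable its rate is of order $\eta L/D$. They stressed that this is not a no-go theorem. This leaves open how well a circuit satisfying the same 2-design assumption can be trained.

In this article we answer that question, up to a constant factor in the parameter count and an arbitrarily small power of $D$ in the training time. Our example is the random Pauli ansatz of Ref. [2] with Clifford layers in place of Haar layers. It has the same mean kernel and the same barren plateau [3], yet about $3n$ parameters suffice to train it.

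We first fix the model and state the lower bounds. We then present the example, compare it with earlier work, and explain its mechanism. All proofs are in the Supplemental Material.

*Quantum neural tangent kernel.—* On $n$ qubits, let

$$
U(\theta)=\Big(\prod_{\ell=1}^{L}W_\ell\, e^{i\theta_\ell X_\ell}\Big)W_{L+1},\qquad f(\theta)=\langle 0^n|U^\dagger(\theta)\, O\,U(\theta)|0^n\rangle . \tag{1}
$$

Here $O$ is a non-identity Pauli string, and the $X_\ell$ are Hermitian with $X_\ell^2=I$. Fix a target $O_0$ and a tolerance $\varepsilon_0$ with $0<\varepsilon_0<|O_0|<1$. The residual error, the update rule and the QNTK are

$$
\varepsilon=f-O_0,\qquad \theta(t+1)=\theta(t)-\eta\,\varepsilon\,\nabla_\theta f,\qquad K=|\nabla_\theta f|^2 .
$$

Gradients are exact. The initial angles are uniform on $[0,2\pi]^L$ and independent of the gates. Let $T$ be the first step at which $|\varepsilon|\le\varepsilon_0$.

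If the circuits on the two sides of each rotation are independent 2-designs, the mean kernel is $\overline K\approx 2L/D$ [2]. The law $\varepsilon(t)\approx e^{-\eta\overline Kt}\varepsilon(0)$ then gives

$$
\eta LT\approx \frac D2\,\ln\frac{|O_0|}{\varepsilon_0}. \tag{2}
$$

The right side involves neither $L$ nor $\eta$, so we use $\eta LT$ to measure the cost of training.

*Limits for 2-design ansatzes.—* Second moments alone impose two restrictions.

**Theorem 1.** *Let $L\ge4$ and $\eta>0$, and suppose that $U(\theta(0))$ is a 2-design. Put $d=|O_0|-\varepsilon_0$. Then, for every $q>e^{10}/(d^2D)$,*

$$
\Pr(T<\infty)\le\frac{3^L}{d^2D},\qquad \Pr\Big(\eta LT\le\frac{\sqrt{qD}}{8e^5}\Big)\le q .
$$

*Random Clifford layers.—* Now let the $X_\ell$ be arbitrary non-identity Pauli strings, and let the $W_\ell$ be independent uniform Clifford unitaries. The circuits on the two sides of every rotation are then independent exact 3-designs [4]. Define

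$$
\kappa_-=\frac{\ln2}{\ln(3/2)}=1.709\ldots,\qquad \kappa_+=\frac{\ln 2}{\ln2-1/2}=3.588\ldots,
$$

$$
\Lambda(\alpha)=\int_0^{2\pi}\ln\frac{1+|\cos\phi|^\alpha+|\sin\phi|^\alpha}{2}\,\frac{d\phi}{2\pi},\qquad
\beta(\kappa)=\max_{0<\alpha\le2}\frac1\alpha\Big(1-\frac{\kappa\Lambda(\alpha)}{\ln2}\Big). \tag{3}
$$

**Theorem 2.** *Consider this Clifford ensemble with $L=\lceil\kappa n\rceil$ and $0<\eta\le L^{-4}$. If $\kappa_-<\kappa<\kappa_+$, the following hold with probability tending to one as $n\to\infty$, over the circuit and the initial angles.*

1. *The error $\varepsilon(t)$ converges to zero as $t\to\infty$.*
2. *$\eta LT=D^{\beta(\kappa)+o(1)}$, and $K(0)\le D^{-2\beta(\kappa)+o(1)}$.*
3. *Uniformly along the trajectory,*
$$
K=8f^2\ln(1/|f|)+o(1). \tag{4}
$$

*In this window $\beta(\kappa)>1/2$, and $\beta(\kappa)\to1/2$ as $\kappa\uparrow\kappa_+$. If instead $\kappa<\kappa_-$, then $f$ vanishes identically with probability tending to one.*

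Together, the theorems show that $\Theta(\log D)$ is the optimal parameter count for a 2-design ansatz. They also show that the infimum of the exponent of $D$ in $\eta LT$ is $1/2$, against $1$ in Eq. (2). Numerically, $\beta(3)\approx0.51$.

The initial kernel is exponentially smaller than $\overline K$, and the final kernel is exponentially larger. By Eq. (4), the ratio $\varepsilon(t+1)/\varepsilon(t)$ tends to $1-\gamma$, where

$$
\gamma/\eta=8\,O_0^2\ln(1/|O_0|)+o(1).
$$

To leading order, this depends on neither $D$ nor $L$.

The closest earlier convergence theorems for circuits with Haar layers require a number of parameters polynomial in $D$ [5,6]. Refs. [6,7] showed that the kernel of a deep circuit changes during training. Convergence with few parameters is known for circuits with small light cones [8], which are not 2-designs. For underparameterized models, landscape calculations point to poor local minima [9].

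For Clifford circuits with Pauli rotations, Nemkov, Kiktenko and Fedorov [10] gave the path expansion that we use. They also computed the expected number of nonzero terms, from which $\kappa_-$ and the last sentence of Theorem 2 follow. They later described the narrow gorges around the optima of a single Pauli term [11]. It is also known that linearly many non-Clifford gates are needed to reproduce Haar fourth moments [12]. The new statement here is that gradient descent finds such a gorge from a uniformly random point, and in a time that we determine.

*Selection of a single Pauli path.—* The function $f$ is a sum of exponentially many signed products of sines and cosines, one for each contributing Pauli path. For $\kappa<\kappa_+$, the largest few terms are comparable to the entire sum. This is the condensation familiar from the random energy model [13], and we analyze it with the moment methods used for polymers on trees [14].

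Under gradient descent these few terms compete, and one of them outgrows the rest. The landscape near the trajectory then becomes a single product, like the global-cost example of Ref. [15]. The logarithm of this product is concave, which stabilizes the trajectory. Moreover, the relative weight of the winning path increases along its own gradient curve. This lets us exclude every competitor all the way to the target.

*Discussion.—* A 3-design assumption fixes $\overline K$, but it does not force the training time of Eq. (2). The fluctuation estimate of Ref. [2] assumes 4-designs, which the Clifford group does not provide. Our example shows that a hypothesis beyond third moments is needed for the decay law itself.

The example does not remove the barren plateau: the time is still exponential in $n$, and the initial gradients are exponentially small. It treats one Pauli observable, and sums of many have additional traps [11]. We prove nothing about training for $\kappa\ge\kappa_+$. It would be interesting to know whether adding parameters beyond this point makes gradient descent fail.

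---

# Supplemental Material

Section A proves Theorem 1. Section B introduces Pauli paths, and Section C describes the largest ones at initialization. Section D controls their competitors at later times. Section E completes the proof of Theorem 2.

We use $\phi=2\theta$ and take all derivatives in $\phi$. Thus $K=4|\nabla f|^2$, and one step adds $-4\eta\varepsilon\nabla f$ to $\phi$.

## A. Local estimates and the lower bounds

Since $X_\ell^2=I$, the function $f$ lies in $\mathcal V=\bigotimes_\ell\operatorname{span}\{1,\cos\phi_\ell,\sin\phi_\ell\}$. For $\lambda>0$ and a point $\phi$, define a Hilbert norm on $\mathcal V$ by

$$
\|g\|_\phi^2=\sum_{k\in\{0,1,2\}^L}\lambda^{\#\{\ell:\,k_\ell\ne0\}}\,\big(\partial^kg(\phi)\big)^2 .
$$

We omit the subscript at the initial point.

**Lemma 1.** *Let $g\in\mathcal V$ and $(R+1)^2\lambda\le1$. Within distance $R\sqrt\lambda$ of $\phi$, each of $|g|$, $\sqrt\lambda\,|\nabla g|$ and $\frac\lambda2\|\nabla^2g\|_{\rm op}$ is at most $e^{(R+1)^2}\|g\|_\phi$.*

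*Proof.* In each variable, $g(\phi+\delta)=g+g'\sin\delta+g''(1-\cos\delta)$. For complex $|\delta|\le1$ we have $|\sin\delta|^2+|1-\cos\delta|^2\le2|\delta|^2$. Expanding in all variables and applying Cauchy–Schwarz gives $|g(\phi+\delta)|\le e^{|\delta|^2/\lambda}\|g\|_\phi$ for complex vectors with $|\delta|\le1$. Cauchy's estimates on discs of radius $\sqrt\lambda$ finish the proof. ∎

*Proof of Theorem 1.* The 2-design property gives $\mathbb Ef^2=1/(D+1)$. There are $3^L$ Fourier modes, so $\max f^2$ is at most $3^L$ times the angular average of $f^2$. Reaching the tolerance requires $|f|\ge d$. Markov's inequality gives the first bound.

Next take $\lambda=1/L$. By Parseval, $\mathbb E\|f\|^2\le(1+2\lambda)^L\,\mathbb Ef^2\le e^2/D$. Hence $\|f\|\le e/\sqrt{qD}$ with probability at least $1-q$. On the ball of radius $L^{-1/2}$ about $\phi(0)$, Lemma 1 then gives $|f|\le e^5/\sqrt{qD}<d$. It also bounds each step taken from that ball by $8\eta\sqrt L\,e^5/\sqrt{qD}$. So the iterates remain in the ball while $8e^5\eta Lt\le\sqrt{qD}$. ∎

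## B. Pauli paths

### 1. The expansion

Moving the Cliffords to the right gives $U|0^n\rangle=\prod_\ell e^{i\theta_\ell Q_\ell}|\psi\rangle$. Here $\psi$ is a uniform stabilizer state, the $Q_\ell$ are uniform signed non-identity Pauli strings, and all are independent. We also allow $Q_\ell=\pm I$, which changes probabilities by at most $L/D^2$.

A *word* is an element $\omega\in\{0,\mathsf c,\mathsf s\}^L$. Let $u_\ell=1,\cos\phi_\ell,\sin\phi_\ell$ according to its $\ell$-th letter. Put $\bar u_\ell=du_\ell/d\phi_\ell$ and $w_\omega=\prod_\ell u_\ell$.

The strings of a word start from $P_0=O$. We set $P_\ell=iP_{\ell-1}Q_\ell$ if $\omega_\ell=\mathsf s$, and $P_\ell=P_{\ell-1}$ otherwise. The word is *allowed* if $Q_\ell$ commutes with $P_{\ell-1}$ exactly when $\omega_\ell=0$. It is *live* if in addition $\langle\psi|P_L|\psi\rangle=\pm1$. Conjugating $O$ gate by gate gives [10]

$$
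f=\sum_{\omega\text{ live}}x_\omega,\qquad x_\omega=\langle\psi|P_L|\psi\rangle\,w_\omega .
$$

A word is allowed with probability $2^{-L}$. A non-identity string stabilizes $\psi$ up to sign with probability $1/(D+1)$. Two distinct non-identity strings with commutation sign $\chi_{PP'}$ both do so with probability

$$
\frac{1+\chi_{PP'}}{(D+1)(D+2)}. \tag{S1}
$$

The expected number of live words is therefore $(3/2)^L/(D+1)$. This proves the claim for $\kappa<\kappa_-$.

Two distinct allowed words first differ at a position $k$ where one has $\mathsf c$ and the other has $\mathsf s$. We say that they *split* at $k$. Flipping the sign of $Q_k$ changes the sign of exactly one of their terms and preserves the live set. Thus **the signs of distinct terms are orthogonal**, given $\psi$ and the unsigned $Q_\ell$.

### 2. A tilted law on words

Put $h=\Lambda-\alpha\Lambda'$. Then $h+\ln2$ is the angular average of the entropy of the law proportional to $(1,|\cos\phi|^\alpha,|\sin\phi|^\alpha)$. We have

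$$
h'=-\alpha\Lambda''<0,\qquad h(0)=\ln\tfrac32,\qquad h(2)=\ln2-\tfrac12 .
$$

From now on $\kappa_-<\kappa<\kappa_+$, and $\alpha\in(0,2)$ is the unique solution of $\kappa h(\alpha)=\ln2$. Differentiation shows that $\alpha$ is the unique maximizer in (3). Since $\Lambda(2)=0$, and $\alpha\to2$ as $\kappa\uparrow\kappa_+$, the stated properties of $\beta$ follow.

Choose $\lambda=1/L$ if $\alpha>1$, $\lambda=1/(L\ln L)$ if $\alpha=1$, and $\lambda=L^{-2/(1+\alpha)}$ if $\alpha<1$. In each case

$$
\int_0^1\lambda\,(u^2+\lambda)^{\alpha/2-1}\,du\asymp 1/L . \tag{S2}
$$

At any point, $\|w_\omega\|_\phi^2=\prod_{\omega_\ell\ne0}(u_\ell^2+\lambda)$. Let $p=\bigotimes_\ell p_\ell$ be the law on words proportional to $\|w_\omega\|_\phi^\alpha$. Its normalizing factors are

$$
z_\ell=1+(\cos^2\phi_\ell+\lambda)^{\alpha/2}+(\sin^2\phi_\ell+\lambda)^{\alpha/2}.
$$

No summand exceeds the sum of the other two, so $m_\ell:=2p_\ell\le1$. Define

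$$
e^{Y_\omega}=(D+1)\sqrt L\,\prod_\ell m_\ell(\omega_\ell),\qquad x_*^\alpha=\frac{\prod_\ell (z_\ell/2)}{(D+1)\sqrt L},\qquad \mu_k=\prod_{\ell<k}\max m_\ell .
$$

Then

$$
\Pr(\omega\text{ live})=\sqrt L\,e^{-Y_\omega}p(\omega),\qquad \|w_\omega\|_\phi=x_*e^{Y_\omega/\alpha}. \tag{S3}
$$

Unless stated otherwise, these quantities are evaluated at the initial point.

### 3. Typical initial angles

Fix a small $q>0$. Constants $c,C$ may depend on $\kappa$ and $q$, and $n$ is always taken large last.

Call $\ell$ *regular* if $\phi_\ell$ is at distance at least $\pi/8$ from every multiple of $\pi/2$. For such $\ell$ we have $\max m_\ell\le1-c$, and $\ln m_\ell$ has variance at least $c$ under $p_\ell$. Let $I_1=(L/2,3L/4]$ and $I_2=(3L/4,L]$. After discarding initial angles of probability $q$, we may assume the following.

- For every $k$, at least $k/3-C$ of the first $k$ positions are regular. Hence $\mu_k\le Ce^{-ck}$.
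- Each of $I_1$ and $I_2$ contains at least $L/10$ regular positions.
- $|\mathbb E_pY|\le C\sqrt L$ and $x_*=D^{-\beta+o(1)}$.

To see the last item, note that by (S2), setting $\lambda=0$ changes $p_\ell$ by $O(1/L)$ in mean total variation. It therefore changes the mean entropy of $p_\ell$ by $O(\ln L/L)$. The bound on $\mathbb E_pY$ follows from $\kappa h(\alpha)=\ln2$ and Chebyshev's inequality. The estimate of $x_*$ is the law of large numbers. All estimates below are restricted to these typical angles.

We use the Berry–Esseen theorem for independent summands. It bounds the error of the normal approximation to their distribution function by a constant times the sum of third absolute central moments, divided by the total variance to the power $3/2$. The variables $\ln m_\ell$ have uniformly bounded third moments under $p_\ell$. This gives two estimates.

**(U)** A partial sum of the $\ln m_\ell$ that includes $I_1$ or $I_2$ lies in any given unit interval with $p$-probability at most $C/\sqrt L$.

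**(L)** There is a constant $y_0$ such that $p(|Y+y|\le y_0)\ge c/\sqrt L$ for every fixed $y$. This remains true after conditioning on any fixed number of initial letters, which shifts the mean by $O(\ln L)$.

### 4. Pairs of words

Two distinct allowed words *merge* if their strings agree up to sign at some step after they split.

**Lemma 2.** *Fix $\omega$, and evaluate $p,Y,\mu$ at any point chosen independently of the circuit. Then*

$$
\mathbb E\Big[\sum_{\omega'\text{ merges with }\omega}e^{Y_{\omega'}}\,\Big|\,\omega\text{ live}\Big]\le \frac{CL^4}D. \tag{S4}
$$

*For every function $0\le F\le1$ on words,*

$$
\mathbb E\Big[\sum_{\omega'\ne\omega\text{ live}}e^{Y_{\omega'}}F(\omega')\,\Big|\,\omega\text{ live}\Big]
\le2\sqrt L\sum_k\mu_k\,\mathbb E_p[F\mid\text{split from }\omega\text{ at }k]+\frac{CL^4}{D}. \tag{S5}
$$

*Proof.* Given that $\omega$ is live, each $Q_\ell$ is successively uniform on the strings with the prescribed commutation. Suppose that $\omega'$ enters a step with a different string from $\omega$. Then each of its letters is allowed with conditional probability $1/2$.

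For (S4), fix the steps at which the two strings separate and rejoin. With $r$ rejoinings there are at most $(L+1)^{2r+1}$ choices. Sum the probability of $\omega'$ times $\prod_\ell m_\ell(\omega'_\ell)$ over its letters.

- A step entered with equal strings has a determined letter and contributes at most $1$.
- A step entered with different strings contributes at most $\frac12\sum m_\ell=1$.
- A rejoining step determines $Q_\ell$ up to sign and contributes at most $4/D^2$.

The sum over $r\ge1$ is $O(L^3/D^2)$. Multiplying by $(D+1)\sqrt L$ proves (S4).

By (S1), a word splitting at $k$ is live without merging with conditional probability at most $2^{k-L}\cdot2/(D+1)$. Multiplied by $e^{Y_{\omega'}}$, this is at most $2\sqrt L\,\mu_k\prod_{\ell>k}p_\ell(\omega'_\ell)$. Summing proves (S5). ∎

## C. The leading paths at initialization

We first solve gradient ascent for one term, $d\phi/d\tau=\nabla x_\omega$. Direct differentiation gives $d\bar u_\ell/d\tau=-x_\omega\bar u_\ell$. With $ds/d\tau=x_\omega$, therefore,

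$$
\bar u_\ell(s)=e^{-s}\bar u_\ell(0),\qquad u_\ell(s)^2=u_\ell(0)^2+(1-e^{-2s})\,\bar u_\ell(0)^2 . \tag{S6}
$$

If $x_\omega$ is initially positive, $s$ increases from zero. If it is negative, $s$ decreases until the smallest factor, which is almost surely unique, crosses zero. This takes finite time. Then $x_\omega$ becomes positive and $s$ increases through zero again.

In either case write $\phi^\omega(s)$, for $s\ge0$, for the positive part of the curve. It solves $d\phi/ds=\nabla\ln x_\omega$. Given $\omega$ and the initial angles, there are only two candidates for this curve, one for each sign.

Let $\tau_\omega$ be the time at which the one-term flow reaches $s=\sqrt\lambda$. Using the initial values of $u_\ell$ and $\bar u_\ell$, define

$$
Z_\omega=\Big(\frac{\sqrt\lambda}{|u_\ell|}\Big)_{\ell},\qquad V_\omega=\Big(\frac{\sqrt\lambda\,\bar u_\ell}{u_\ell}\Big)_\ell,\qquad G_\omega(r)=\ln\left|\frac{w_\omega(\phi^\omega(\lambda r))}{w_\omega(\phi(0))}\right| .
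$$

Let $\mathcal T_y$ be the set of live words with $Y_\omega\ge-y$, and put $g_y=f-\sum_{\mathcal T_y}x_\omega$.

**Lemma 3.** *(a) The quantities $|\mathcal T_y|$, $\|f\|/x_*$ and $\sum_{\rm live}\|x_\omega\|^2/x_*^2$ are bounded in probability. Also $\mathbb E\|g_y\|^2\le Cx_*^2e^{-(2/\alpha-1)y}$.*

*Each of the following fails with probability at most $q$.*

*(b) For a suitable constant $y_1$, some word in $\mathcal T_{y_1}$ has $x_\omega(\phi(0))>0$.*

*(c) For fixed $y$ and a suitable $B=B(y)$, every $\omega\in\mathcal T_y$ satisfies*

$$
|Z_\omega|^2\le B,\qquad G_\omega(r)\ge r^{1/3}-B\quad(0\le r\le1/\lambda). \tag{S7}
$$

*If $\alpha>1$, then on $\mathcal T_y$ we also have $\|Z_\omega\|_\infty=o(1)$ and $\langle V_\omega,V_{\omega'}\rangle=a\mathbf 1_{\omega=\omega'}+b+o(1)$, with constants $a>0$ and $b\ge0$. If $\alpha\le1$, then $\langle Z_\omega,Z_{\omega'}\rangle=o(1)$ for distinct words of $\mathcal T_y$.*

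*(d) For fixed $y$ there is $\zeta>0$ such that distinct words of $\mathcal T_y$ satisfy $\big|\ln|w_\omega/w_{\omega'}|\big|\ge\zeta$ if $\alpha>1$, and $|\ln(\tau_\omega/\tau_{\omega'})|\ge\zeta$ if $\alpha\le1$.*

Note that (S7) gives $\|w_\omega\|_\phi\le e^{B/2}|w_\omega(\phi)|$, both initially and along $\phi^\omega$.

*Proof of (a).* By (S3) and (U), the expected number of live words with $Y\in[j,j+1]$ is at most $Ce^{-j}$. Summing over large $j$ bounds $|\mathcal T_y|$ and $\max Y$. Summing over $j<-y$ with weight $e^{2j/\alpha}$ bounds the squared norms of the other terms. Orthogonality of signs gives the bound on $g_y$.

*Proof of (b).* Condition on the angles and on the unsigned $Q_1,\dots,Q_k$, with $k$ fixed. For each allowed prefix $\nu$ of length $k$, put $\pi_\nu=\prod_{\ell\le k}m_\ell(\nu_\ell)$, and let $\Pi=\sum_\nu\pi_\nu$. Since $\sum_\nu w_\nu^2=1$ and $z_\ell\le4$,

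$$
\Pi\ge2^{-k},\qquad \max_\nu\pi_\nu/\Pi\le\max_\nu\|w_\nu\|^\alpha .
$$

The last quantity is small in probability for large $k$, because $\mathbb E\sum_\nu w_\nu^4=(7/8)^k$.

Let $N$ count the live words with $|Y+y|\le y_0$, and let $M$ be its conditional mean. By (S3) and (L), $M\ge ce^y\Pi$. Let $N_P$ count the allowed words in this window that end at $\pm P$. The matrix $(\chi_{PP'})$ has operator norm $D$, so (S1) gives

$$
\operatorname{Var}(N\mid Q_1,\dots,Q_L)\le\frac2{D+1}\sum_PN_P^2 .
$$

Distinct words with the same endpoint merge. By (S4), the right side therefore has conditional mean $2M+o(1)$, in probability.

Next consider the second moment of $\mathbb E[N\mid Q_1,\dots,Q_L]=\sum_PN_P/(D+1)$.

- Merging pairs contribute $o(1)$, by (S4).
- Other pairs with different prefixes contribute at most $M^2$.
- A pair with a common prefix that splits at $j>k$ is allowed without merging with probability at most $2^{k-j}4^{j-L}$.

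For the last class, insert the definition of $Y$ for both words. Apply (U) to both tails when $j\le L/2$, and use the exponential bound on $\mu_j$ otherwise. The contribution is at most

$$
Ce^{2y}S_k\sum_\nu\pi_\nu^2+o(1),\qquad S_k=\sum_{j>k}\mu_j/\mu_{k+1}.
$$

The angular mean of $S_k$ is bounded uniformly in $k$. Altogether,

$$
\operatorname{Var}N/M^2\le2/M+CS_k\max_\nu\pi_\nu/\Pi+o(1).
$$

Take $k$ large and then $y$ large. Then $N\ge M/2$ outside an event of arbitrarily small probability. The sum of the initial signs of these $N$ terms has second moment $M$, so it is likewise smaller than $M/2$ in absolute value. Hence one of the terms is positive.

*Proof of (c).* We first reduce to words drawn from $p$. Let $\mathcal E$ be an event that does not involve the letters in $I_1$, or does not involve those in $I_2$. Summing over the unused letters with (U) gives

$$
\mathbb E\,|\mathcal T_y\cap\mathcal E|\le Ce^y\,p(\mathcal E).
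$$

In the same way, (S5) shows that the splitting positions of pairs in $\mathcal T_y$ are bounded in probability. Now fix $k$, and let $\mathcal E$ be such an event concerning the letters of two words after position $k$. The expected number of pairs in $\mathcal T_y$ that split at $k$ and lie in $\mathcal E$ is at most $Ce^{2y}(p\otimes p)(\mathcal E)+o(1)$. The first $k$ positions contribute $o(1)$ to the inner products in (c).

A sum or maximum over positions can be split into its parts over $I_1$ and over the complement of $I_1$. The growth bound will use only $I_1$. So it suffices to prove the assertions for uniform angles and words drawn independently from $p$. Under that law the positions are independent, and $|u_\ell|$ has density comparable to $(u^2+\lambda)^{\alpha/2}$ on $[0,1/2]$.

By (S2), $L\,\mathbb E\min(1,\lambda/u_\ell^2)\le C$. For $\delta\le1$ we also have $L\Pr(|u_\ell|<\delta\sqrt\lambda)\le C\delta$. Hence $|Z|$ is bounded in probability.

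By (S6), for $1\le r\le1/\lambda$,

$$
G(r)\ge c\sum_{\ell\in I_1,\ |u_\ell|\le1/2}\min(1,\lambda r/u_\ell^2).
$$

The mean of this sum is comparable to $r$ if $\alpha>1$, to $r\ln\!\big(2/(\lambda r)\big)/\ln L$ if $\alpha=1$, and to $r^{(1+\alpha)/2}$ if $\alpha<1$. It is always at least $c\sqrt r$, and the variance is at most the mean. Chebyshev's inequality at dyadic $r$, together with monotonicity, proves (S7).

Let $\alpha>1$. Then $L\lambda^{(1+\alpha)/2}\to0$, which gives $\|Z\|_\infty\to0$. Under the law obtained by setting $\lambda=0$ in $p_\ell$, the variable $\bar u_\ell/u_\ell$ has a finite second moment. Let $a$ be the mean of its conditional variance given $\phi_\ell$, and let $b$ be the mean square of its conditional mean. The law of large numbers gives the stated inner products. Restoring $\lambda$ changes $O(1)$ letters in expectation, each with effect $o(1)$.

Let $\alpha\le1$. After truncating at $\|Z\|_\infty^2\le B$, the mean of $\langle Z_\omega,Z_{\omega'}\rangle$ is at most $C_B\,L\lambda\int_0^1(u^2+\lambda)^{\alpha-1}du$. This tends to zero by (S2) and $L\lambda\to0$.

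*Proof of (d).* Since splitting positions are bounded in probability, consider pairs that split at a fixed $k$. At a small cost in probability, keep $\phi_k$ a fixed distance from the multiples of $\pi/2$. Condition on the circuit, the other angles and the quadrant of $\phi_k$.

Varying $\phi_k$ now changes every $Y$ by at most a constant $C$. The words that can belong to $\mathcal T_y$ thus form a set that is determined by the conditioning and contained in $\mathcal T_{y+C}$. Its size is bounded in probability. For each pair in it that splits at $k$, the ratio $|w_\omega/w_{\omega'}|$ is $|\tan\phi_k|^{\pm1}$ times a quantity independent of $\phi_k$.

For $\alpha\le1$, the same holds for $\tau_\omega/\tau_{\omega'}$ up to a factor $1+o(1)$. Indeed, (S7) and $G(r)\le rL\lambda/\min_\ell u_\ell^2$ force $\min_\ell|u_\ell|\to0$. The integral $\tau_\omega=\int|ds|/|w_\omega|$ therefore involves only $|s|=o(1)$. On that range $u_k$ changes by a factor $1+o(1)$.

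Since $\ln|\tan\phi_k|$ has a bounded density, each pair violates the claim with probability $O(\zeta)+o(1)$. Take $\zeta$ small. ∎

## D. Isolation of a leading path

Put $d_j=\min(j,1/\lambda)^{1/3}$.

**Lemma 4.** *For fixed $y$ there is $B'$ such that the following fails with probability at most $q$. For every $\omega\in\mathcal T_y$ satisfying (S7), and every integer $j$ with $0\le j\lambda\le\ln L$,*

$$
\|f-x_\omega\|_{\phi^\omega(j\lambda)}\le B'e^{-d_j/4}\,\|x_\omega\|_{\phi^\omega(j\lambda)} . \tag{S8}
$$

*Proof.* Fix the initial angles, a word $\omega$ with $Y_\omega\ge-y$ satisfying (S7), and one of its two candidate curves.

Along the curve, the weight $(u_\ell^2+\lambda)^{\alpha/2}$ of a nonzero letter of $\omega$ increases. The other two weights at that position do not increase. Since $p_\ell\le1/2$, the logarithm of $p_\ell(\omega_\ell)$ grows at least half as fast as the logarithm of this weight. Evaluating everything from now on at $\phi^\omega(j\lambda)$, we obtain

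$$
Y_\omega\ge-y+\tfrac\alpha2\big(d_j-\tfrac32B\big). \tag{S9}
$$

Put $A_j=B'e^{-d_j/4}$ and $\varrho_{\omega'}=\|w_{\omega'}\|/(A_j\|w_\omega\|)$. By orthogonality of signs, the probability that (S8) fails, given that $\omega$ is live, is at most

$$
\mathbb E\sum_{\omega'\ne\omega\text{ live}}\min(1,\varrho_{\omega'}^2)
=A_j^{-\alpha}e^{-Y_\omega}\,\mathbb E\sum_{\omega'\ne\omega\text{ live}}e^{Y_{\omega'}}F(\omega'),
\qquad F=\min(\varrho^{-\alpha},\varrho^{2-\alpha}).
$$

Suppose $j\lambda\le1$. By (S6), the regular angles are still bounded away from the multiples of $\pi/2$. So (U) and $\mu_k\le Ce^{-ck}$ remain valid. Because $0<\alpha<2$, the function $F$ decays exponentially in $|\ln\varrho|$. Its conditional mean in (S5) is therefore $O(L^{-1/2})$ for $k\le L/2$, and the right side of (S5) is bounded. For $j\lambda>1$, that right side is at most $CL^{3/2}$.

By (S9), the failure probability is at most $C_yB'^{-\alpha}e^{-\alpha d_j/4}$, with an extra factor $L^{3/2}$ when $j\lambda>1$. The sum over $j$ is $C_yB'^{-\alpha}+o(1)$.

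Finally, sum over both curves and over $\omega$ with weights $\Pr(\omega\text{ live})$. These weights total at most $Ce^y$. Take $B'$ large. ∎

## E. Gradient descent dynamics

By symmetry assume $O_0>0$. Every first and second partial derivative of $f$ is bounded by $1$, by the parameter-shift rule.

Step $t$ is an Euler step for $d\phi/d\tau=\nabla f$, of duration $h_t=4\eta(O_0-f)\le8\eta$. It changes $f$ by at most $4\eta L(O_0-f)$. Since $f(\phi(0))=o(1)$, we have $f<O_0$ on the whole interpolating polygon. The polygon satisfies

$$
\frac{d\phi}{d\tau}=\nabla f+\xi,\qquad |\xi|\le16L^{-3}|\nabla f| . \tag{S10}
$$

If $\sum_th_t<\infty$, we continue it by exact gradient flow. We will show that the resulting curve reaches $f=1-o(1)$.

### 1. Selection of the winning path

In this subsection, measure the displacement $\delta$ from $\phi(0)$ in units of $\sqrt\lambda$, function values in units of $x_*$, and time in units of $\lambda/x_*$.

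**Claim.** *There are constants $y_2,\rho,\tau_0$ with the following property. For each fixed $J$, outside an event of probability $O(q)$, the curve passes within distance $\rho$ of $\phi^\omega(J\lambda)$ for some $\omega\in\mathcal T_{y_2}$. It does so by time $\tau_0$, and stays in a bounded ball until then.*

For each fixed $y\ge y_2$ we construct a curve $\Gamma$ with $\Gamma(0)=0$ and

$$
\dot\Gamma=\sum_{i\in\mathcal T_y}\nabla x_i(\Gamma)+o(1). \tag{S11}
$$

It will come within $\rho-1$ of the required point by time $\tau_0$, inside a ball of radius $R$. The constants $\rho$ and $\tau_0$ will be independent of $J$ and $y$, and $R$ will be independent of $y$.

This suffices. By Lemmas 1 and 3(a), the Lipschitz constant of $\nabla f$ on the ball of radius $R+1$ is bounded independently of $y$. Gronwall's inequality then bounds $|\delta-\Gamma|$ by $C_R(\|g_y\|+o(1))$. By Lemma 3(a), we can choose $y$ so that this is below $1$ outside an event of probability $q$.

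Write $x_i^0=x_i(0)$. By Lemma 3(b,c), some term has $x_i^0\ge c$.

**Case $\alpha>1$.** Label the term with the largest initial value by $1$. Choose $y_2$ so that all terms outside $\mathcal T_{y_2}$ have $|x_i^0|\le c/2$. By Lemma 3(d), $x_i^0\le(1-c')x_1^0$ for every $i\ne1$, with a constant $c'>0$.

Since $\|Z_i\|_\infty=o(1)$, expanding the logarithm of each factor gives

$$
x_i(\delta)=x_i^0e^{\langle V_i,\delta\rangle}+o(1)
$$

in $C^1$ on bounded balls, for $i\in\mathcal T_y$. Set

$$
\Gamma=\sum_{i\in\mathcal T_y}r_iV_i,\qquad r_i=-\frac1a\ln(1-ax_i^0\sigma),\qquad \frac{d\sigma}{d\tau}=e^{b\sum_ir_i},\qquad\sigma(0)=0 .
$$

Then $\dot r_i=x_i^0\exp(ar_i+b\sum_jr_j)$. Lemma 3(c) now gives (S11).

For $0\le\sigma<1/(ax_1^0)$ and $i\ne1$, we have $r_i=x_i^0\sigma+O((x_i^0)^2)$ uniformly. Also

$$
\sum_i(x_i^0)^2\le C,\qquad\Big|\sum_{i\in\mathcal T_y}x_i^0\Big|\le\|f\|+\|g_y\|\le C .
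$$

Thus $\sum_{i\ne1}r_i^2$ and $|\sum_{i\ne1}r_i|$ are bounded independently of $y$ and $J$. So is

$$
|\Gamma-r_1V_1|^2=a\sum_{i\ne1}r_i^2+b\Big(\sum_{i\ne1}r_i\Big)^2+o(1).
$$

Stop when $r_1=J$. Since $d\sigma/d\tau\ge c$, this happens by a fixed time $\tau_0$. By (S6), the point $\phi^1(J\lambda)$ has displacement $JV_1+o(1)$. This proves the claim in this case.

**Case $\alpha\le1$.** Let $\Gamma_i$ be the one-term flow of $x_i$, and put $\Gamma=\sum_{i\in\mathcal T_y}\Gamma_i$. By (S7), the time that $\Gamma_i$ needs to go from $s=\lambda r$ to $s=\sqrt\lambda$ is at most

$$
|x_i^0|^{-1}\int_r^\infty e^{B-v^{1/3}}dv . \tag{S12}
$$

In particular, the positive term of Lemma 3(b) has $\tau_i\le\tau_0$ for a constant $\tau_0$.

Choose $y_2\ge y_1$ so that terms outside $\mathcal T_{y_2}$ satisfy $e^4\tau_0\|x_i\|\le1$. For these terms, Lemma 1 gives $|\Gamma_i|\le e^4\tau_0\|x_i\|$ up to time $\tau_0$.

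Label by $1$ the word of $\mathcal T_{y_2}$ with the smallest $\tau_i$. By (S7) and Lemma 1, its flow must leave the unit ball before time $\tau_1$. Hence $c\le\tau_1\le\tau_0$.

The other words of $\mathcal T_{y_2}$ have $\tau_i-\tau_1\ge c'$, by Lemma 3(d). By (S12), their parameters $r=s/\lambda$ stay bounded above until time $\tau_1$. Since $G_i(r)\le Br$, their values also stay bounded. Their displacements are then bounded by the gradient-flow inequality

$$
|\Gamma_i(\tau)|^2\le\tau\,\big[x_i(\Gamma_i(\tau))-x_i^0\big].
$$

Thus $\sum_{i\ne1}|\Gamma_i|^2\le C$, independently of $y$ and $J$. Stop when $\Gamma_1$ reaches $s=J\lambda$. The same inequality gives $|\Gamma_1|\le C_J$.

It remains to show that these flows do not interact. Relative to its initial value, the $\ell$-th factor of $x_i$ is bounded by $1+Z_{i\ell}|\delta_\ell|$. Its first two derivatives are bounded by $Z_{i\ell}$ and $Z_{i\ell}^2$. On bounded balls, therefore,

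$$
|\partial_\ell x_i|\le C_{y,J}Z_{i\ell},\qquad|\partial_\ell\partial_mx_i|\le C_{y,J}Z_{i\ell}Z_{im}.
$$

The first bound gives $|\Gamma_{i\ell}|\le\tau_0C_{y,J}Z_{i\ell}$. Now $\langle Z_i,Z_j\rangle=o(1)$ for $i\ne j$. It follows that $\langle\Gamma_i,\Gamma_j\rangle=o(1)$ and $\nabla x_i(\Gamma)=\nabla x_i(\Gamma_i)+o(1)$. These give $|\Gamma-\Gamma_1|\le C+o(1)$ and (S11). The claim is proved.

### 2. Growth of the winning path

Return to the original units. Let $\omega$ be the word from the claim, and write $x=x_\omega$ and $g=f-x$. Take $B$ and $B'$ from Lemmas 3 and 4 at level $y_2$. They do not depend on $J$. Require $J$ to be an integer with $J\ge4(\rho+1)^2$.

For $J\lambda\le s\le\ln L$, consider the ball of radius $(\rho+1)\sqrt\lambda$ about $\phi^\omega(s)$. By (S6), $u_\ell^2\ge J\lambda$ at its center. So each factor changes by at most half of its value on the ball.

It follows that on this ball $\ln x$ is concave, $|\nabla\ln x|^2\le4B/\lambda$, and $x$ varies by a bounded factor. With $j=\lfloor s/\lambda\rfloor$, the ball lies within $(\rho+1+\sqrt B)\sqrt\lambda$ of $\phi^\omega(j\lambda)$. Lemmas 1 and 4 therefore give, on the ball,

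$$
|g|+\sqrt\lambda\,|\nabla g|\le Ce^{-d_j/4}\,x, \tag{S13}
$$

with $C$ independent of $J$.

Starting at $s=J\lambda$, parametrize the actual curve by $ds/d\tau=x(\phi)$. Then $d\phi/ds=\nabla\ln x+(\nabla g+\xi)/x$. While the curve remains in the moving ball, concavity gives

$$
\frac d{ds}|\phi-\phi^\omega(s)|\le\frac{|\nabla g|+|\xi|}{x}\le\frac C{\sqrt\lambda}\big(e^{-d_j/4}+L^{-3}\big).
$$

Since $L^{-2}\le\lambda\le L^{-1}$, the integral of the right side up to $s=\ln L$ is at most

$$
C\sqrt\lambda\,\Big(\sum_{j\ge J}e^{-j^{1/3}/4}+o(1)\Big).
$$

Choose $J$ so that this is less than $\sqrt\lambda$. The curve then never leaves the moving ball.

At $s=\ln L$ we have $\sum_\ell\bar u_\ell^2\le2/L+2(\rho+1)^2\lambda$. Hence $x\to1$, and $f\to1$ by (S13). Throughout, $x\ge cx_*$. The total elapsed time is therefore at most $C\ln L/x_*$.

### 3. Training time and kernel

The polygon has $f<O_0$, so it ends before the continued curve reaches $s=\ln L$. Thus $\sum_th_t\le C\ln L/x_*$. In particular the iterates converge and $\varepsilon(t)\to0$. This is part 1 of Theorem 2.

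Before step $T$ we have $4\eta\varepsilon_0\le h_t\le8\eta$. Also, Lemma 1 and $\|f\|\le Cx_*$ show that $f=o(1)$ until time $c\lambda/x_*$. Therefore

$$
\frac{c\lambda}{x_*}\le\eta T\le\frac{C\ln L}{\varepsilon_0\,x_*},\qquad K(0)\le \frac{Cx_*^2}\lambda .
$$

Since $x_*=D^{-\beta+o(1)}$, this is part 2.

For part 3, note that $|w_\omega(\phi(0))|\le e^{-cL}$ and $\min_\ell u_\ell(0)^2\ge\lambda/B$. Together these imply $\sum_\ell\bar u_\ell(0)^2\ge cL/\ln L$. By (S6), $x\le Ce^{-c\sqrt L/\ln L}$ for $s\le\frac14\ln L$. Both sides of Eq. (4) are thus $o(1)$ up to that point. They are also $o(1)$ during the selection stage, by Lemma 1.

For $s\ge\frac14\ln L$ we have $\max_\ell|\bar u_\ell|=o(1)$. Hence

$$
|\nabla x|^2=x^2\sum_\ell\frac{\bar u_\ell^2}{u_\ell^2}=(2+o(1))\,x^2\ln\frac1x .
$$

With (S13) and $K=4|\nabla f|^2$, this gives Eq. (4).

The constants were chosen in the order $y_2$, $\rho$, $J$, $y$, and $n$ was taken large last. We discarded a fixed number of events, each of probability at most $q$. Since $q$ was arbitrary, Theorem 2 follows. ∎
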